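\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\hT}{\widehat T_{n,p}}
\newcommand{\hs}{\widehat s_{n,p}}
\allowdisplaybreaks

\title{Distribution-Free Bounds for the Bias of Empirical Tail Value-at-Risk Relative to Its Standard Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The empirical estimator of Tail Value-at-Risk (TVaR) is biased downward, and existing assessments of the bias depend on unknown features of the loss distribution. We compare the bias with the estimator's own sampling error, for iid samples of fixed size $n$ and with no smoothness assumption. We first prove a convex-order inequality for every level $p$ and every distribution with a finite mean. When $np$ or $1/(1-p)$ is an integer, it gives the exact worst-case ratio of absolute bias to standard deviation, and this ratio is at most one if and only if $p^n\le 1/2$. We then show that, for $np\ge1$ and finite variance, the usual winsorized variance estimator bounds in expectation the entire mean squared error, squared bias included. Finally, we find the worst-case order of the ratio in two larger classes. It is $\sqrt{\log n}$ for spectral risk measures that mix levels in $[1/n,1-1/n]$. It is $\sqrt K$ for multivariate maximal correlation risk measures, and for optimal transport with an arbitrary square-integrable cost, when the reference law has $K$ atoms whose expected counts are integers of size at least $\log(2K)$.

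\medskip\noindent
{\bf Keywords}: Expected shortfall, finite-sample bias, convex order, Efron--Stein inequality, spectral risk measures, optimal transport
\end{abstract}

\section{Introduction}

Capital figures based on Tail Value-at-Risk (TVaR) often rest on a handful of tail observations. At the level $97.5\%$, a year of daily data supplies about six. It therefore matters whether the systematic error of such a figure can outweigh its random error. Let $X$ be a loss with distribution function $F$ and left-continuous quantile function $F^{-1}$. For $p\in(0,1)$, TVaR and its empirical estimator are
\[
T_p=\frac1{1-p}\int_p^1F^{-1}(u)\,\rd u,\qquad
\hT=\frac1{1-p}\int_p^1\widehat F_n^{-1}(u)\,\rd u,
\]
where $\widehat F_n$ is the empirical distribution function of independent and identically distributed (iid) copies $X_1,\dots,X_n$ of $X$. We write $X_{1:n}\le\dots\le X_{n:n}$ for the order statistics and $B_n=\E\hT-T_p$ for the bias.

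It is known that $B_n\le0$ \citep{kh2007,gwz2025}. \citet{gsw2026} asked whether the bias is small enough for $\hT$ to be used without correction. Under mild moment conditions, they proved that
\begin{equation}\label{eq:gsw}
B_n=-\frac{p}{2nf(\xi_p)}+o(n^{-1}),\qquad \xi_p=F^{-1}(p),
\end{equation}
if $F$ has a density $f$ that is positive and continuous near $\xi_p$. They also bounded $|B_n|$ when $F^{-1}$ is H\"older continuous at $p$. Both results require a local feature of $F$ to be estimated, and the sample size from which they apply depends on $F$.

The closest finite-sample work is that of \citet{rs2010}. They used the increasing convex order to find the largest absolute bias over several classes of distributions, and showed that lattice laws can have a bias of order $n^{-1/2}$. Sharp bounds for expected $L$-statistics in population scale units are treated by \citet{r2001}, and \citet{be2024} give deviation bounds for TVaR estimation under a Lipschitz condition on the quantile function. To our knowledge, no earlier result bounds the bias by the sampling error of $\hT$ itself, uniformly over all distributions.

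This paper makes that comparison. Our first result says that the error $\hT-T_p$ dominates, in convex order, an explicit function of a binomial variable with the same mean. When $np$ or $1/(1-p)$ is an integer, a two-point loss attains the bound. For such $n$ and $p$ we deduce that
\[
|B_n|\le \sd(\hT)\ \text{ for every $F$ with a finite mean}
\quad\Longleftrightarrow\quad p^n\le\tfrac12 ,
\]
where $\sd$ denotes standard deviation. For $n=250$ and $p=97.5\%$, the largest possible value of $|B_n|/\sd(\hT)$ is about $0.744$.

Our second result concerns the standard error $\hs$ computed from the winsorized sample, a formula that goes back to \citet{tm1963}; see \citet{mh2005} for its actuarial counterpart. For $np\ge1$ and every $F$ with a finite variance, we prove
\[
\Var(\hT)+B_n^2\le \E\,\hs^{\,2}.
\]
The inequality of \citet{es1981} says that jackknife formulas of this type overstate the variance on average. For TVaR, the overstatement is always large enough to absorb the squared bias as well.

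We then ask how far the first phenomenon extends. For spectral risk measures that mix levels in $[1/n,1-1/n]$, the worst ratio of bias to standard deviation has order $\sqrt{\log n}$. For the multivariate risk measures of \citet{ru2006} and \citet{egh2012}, it has order $\sqrt K$ when the reference law has $K$ atoms with integer expected counts of at least $\log(2K)$. The latter result holds for semi-discrete optimal transport with any square-integrable cost. In that setting, \citet{dgl2022} obtained limit laws and, for the Euclidean cost, an error bound of order $\sqrt{K/n}$ in terms of diameters and moments. Our bound has the estimator's own standard deviation as its unit, so it is also a variance lower bound, of the kind that \citet{c2019} proves for particular optimization models.

Section~\ref{sec:comment} explains the choice of scale. Section~\ref{sec:main} states the results, Section~\ref{sec:num} evaluates them in examples, and Section~\ref{sec:concl} concludes. The proofs are in Appendix~\ref{app}.

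\section{A commentary on the scale of the bias}\label{sec:comment}

Throughout, $[x]$ is the integer part of $x$, $x_+=\max(x,0)$, and
\[
q=1-p,\qquad k=nq,\qquad N\sim\Bin(n,q).
\]
The tail count $k$ need not be an integer.

Lemma 3.1 of \citet{gsw2026} writes $\hT-T_p$ as a centred average of the variables $\max(X_i,\xi_p)/q$ minus a non-negative remainder. This suggests measuring the bias against
\[
s_{n,p}=\frac{\sd\big(\max(X,\xi_p)\big)}{q\sqrt n}.
\]
For a fixed smooth $F$, expansion \eqref{eq:gsw} gives $|B_n|/s_{n,p}\to0$. No uniform bound on this ratio exists, however. Consider the loss with
\begin{equation}\label{eq:twopoint}
\Pp(X=1)=q,\qquad \Pp(X=0)=p.
\end{equation}
Here $T_p=1$ and $\hT-T_p$ is distributed as $-(k-N)_+/k$, so the bias has order $n^{-1/2}$. Raising $\Pp(X=1)$ by an arbitrarily small amount hardly changes the bias, but it makes $\xi_p=1$ and $s_{n,p}=0$.

We therefore use two finite-sample scales. One is the actual dispersion of $\hT$. The other is the sample version of $s_{n,p}$, defined for $np\ge1$ by
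\begin{equation}\label{eq:se}
\hs^{\,2}=\frac{1}{n(n-1)q^2}\sum_{i=1}^n\big(\widehat W_i-\overline W\big)^2,
\qquad \widehat W_i=\max\big(X_i,X_{[np]:n}\big),
\end{equation}
where $\overline W$ is the average of the $\widehat W_i$.

\section{Main results}\label{sec:main}

The univariate results use one of the following conditions:
\begin{itemize}
\item[(C$_1$)] $\E|X|<\infty$;
\item[(C$_2$)] $\E X^2<\infty$.
\end{itemize}
Atoms, gaps in the support and singular components are all allowed.

We may take $X_i=F^{-1}(1-U_i)$ with $U_1,\dots,U_n$ iid uniform on $(0,1)$. For $s\in(0,1)$ put
\[
N_s={\rm card}\{i:U_i<s\},\qquad D_s=\min(N_s,k)-\min(ns,k).
\]
Let $\nu$ be the image, under $x\mapsto1-F(x)$, of Lebesgue measure on $\{x:0<F(x)<1\}$. The familiar decomposition of a loss into layers takes the following form, in which $F$ enters only through the positive measure $\nu$.

\begin{lemma}\label{lem:layer}
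Under {\rm(C$_1$)}, we have $\int\E|D_s|\,\nu(\rd s)<\infty$ and
\begin{equation}\label{eq:layer}
k\big(\hT-T_p\big)=\int D_s\,\nu(\rd s).
\end{equation}
Moreover, $\E D_s\le0$ for every $s$, and hence $B_n\le0$.
\end{lemma}

\subsection{The least favourable distribution}

Call the pair $(n,p)$ \emph{exceptional} if $k>1$ and $0<k-[k]<1/\lceil np\rceil$. This cannot happen when $np$ is an integer. Nor can it happen when $b=1/q$ is an integer: then $k-[k]$ is a multiple of $1/b$, and $k>1$ forces $\lceil np\rceil=\lceil k(b-1)\rceil\ge b$. Thus no sample size is exceptional at the levels $90\%$, $95\%$, $97.5\%$, $99\%$ and $99.5\%$. Define
\[
k^*=\begin{cases}[k]+1/\lceil np\rceil,&\text{if $(n,p)$ is exceptional},\\ k,&\text{otherwise},\end{cases}
\qquad Y=(k^*-N)_+ .
\]

\begin{theorem}\label{thm:cx}
Let $n\ge1$ and $p\in(0,1)$, and suppose that {\rm(C$_1$)} holds. Then, for every convex $\varphi:\mathbb R\to\mathbb R$,
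\begin{equation}\label{eq:cx}
\E\,\varphi\big(\hT-T_p\big)\ \ge\ \E\,\varphi\Big(B_n\,\frac{Y}{\E Y}\Big).
\end{equation}
If $(n,p)$ is not exceptional, the loss \eqref{eq:twopoint} gives equality for every $\varphi$.
\end{theorem}

A given amount of bias thus forces a definite amount of dispersion. The quadratic case reads as follows.

\begin{corollary}\label{cor:sd}
Under {\rm(C$_1$)},
\[
|B_n|\le\kappa_{n,p}\,\sd(\hT),\qquad \kappa_{n,p}=\frac{\E Y}{\sd(Y)}.
\]
\begin{itemize}
\item[\rm(i)] If $(n,p)$ is not exceptional, the constant $\kappa_{n,p}$ is best possible, and $\kappa_{n,p}\le1$ if and only if $p^n\le1/2$.
\item[\rm(ii)] If $(n,p)$ is exceptional, then $\kappa_{n,p}<\sqrt3$.
\item[\rm(iii)] As $np(1-p)\to\infty$, we have $\kappa_{n,p}\to(\pi-1)^{-1/2}\approx0.683$.
\end{itemize}
\end{corollary}

\begin{remark}
For a continuous loss, $p^n\le1/2$ says that the sample has at least an even chance of containing an observation above $\xi_p$. The condition holds whenever $n(1-p)\ge\log2$.
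\end{remark}

\begin{remark}
Theorem~\ref{thm:cx} remains informative when the variance is infinite, as it is for the tail index of about $1.4$ in the fire losses studied by \citet{gsw2026}. Taking $\varphi(x)=|x-B_n|^r$ with $r\ge1$ gives
\[
|B_n|\le\frac{\E Y}{\|Y-\E Y\|_r}\,\big\|\hT-\E\hT\big\|_r ,
\]
and the constant is again best possible for non-exceptional pairs.
\end{remark}

\subsection{The estimated standard error covers the bias}

\begin{theorem}\label{thm:se}
Let $np\ge1$, and let $\hs$ be given by \eqref{eq:se}.
\begin{itemize}
\item[\rm(i)] Under {\rm(C$_2$)},
\begin{equation}\label{eq:mse}
\E\big(\hT-T_p\big)^2\le\E\,\hs^{\,2}.
\end{equation}
For each such $(n,p)$ with $k\ge1$, the right-hand side cannot be multiplied by a constant smaller than one.
\item[\rm(ii)] Under {\rm(C$_1$)}, if $np$ is an integer, then
\[
\E\hT\le T_p\le\E\big(\hT+\hs\big).
\]
\end{itemize}
\end{theorem}

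\begin{remark}
Formula \eqref{eq:se} was designed to estimate the variance alone, and it needs neither a density estimate nor a tuning parameter. By part (i), it can be read as a conservative estimate of the full mean squared error. By part (ii), for integer $np$, a loading of one estimated standard error removes the underestimation on average, even if the variance is infinite. Both statements concern expectations; neither is a coverage guarantee for a confidence interval.
\end{remark}

\subsection{Spectral and multivariate risk measures}

Mixtures of TVaR are the standard comonotonic coherent risk measures \citep{k2001}. Let $T_0$ and $\widehat T_{n,0}$ be the population and sample means. For a probability measure $\mu$, put
\[
\rho=\int T_p\,\mu(\rd p),\qquad \widehat\rho_n=\int\hT\,\mu(\rd p).
\]
Biases add up across levels, while standard deviations diversify, so Corollary~\ref{cor:sd} does not carry over. The next theorem shows how much can be lost.

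\begin{theorem}\label{thm:spec}
Let $1/n\le p_1\le p_2\le1-1/n$ and $L=\log\dfrac{p_2(1-p_1)}{p_1(1-p_2)}$.
\begin{itemize}
\item[\rm(i)] If {\rm(C$_2$)} holds and $\mu$ is carried by $\{0\}\cup[p_1,p_2]$, then
\[
0\le\rho-\E\widehat\rho_n\le3\sqrt{2+L}\;\sd(\widehat\rho_n).
\]
The factor $3$ can be dropped if $\mu$ is also carried by the multiples of $1/n$.
\item[\rm(ii)] There is an absolute constant $c>0$ such that, whenever $p_1\ge1/2$, some $\mu$ on $[p_1,p_2]$ and some bounded loss satisfy
$\rho-\E\widehat\rho_n\ge c\sqrt{2+L}\,\sd(\widehat\rho_n)>0$.
\end{itemize}
In particular, the worst ratio over all $\mu$ on $[1/n,1-1/n]$ has order $\sqrt{\log n}$.
\end{theorem}

\begin{remark}
Measures carried by $\{0,1/n,\dots,1-1/n\}$ produce all $L$-statistics with non-negative, non-decreasing weights summing to one. These are exactly the comonotonic, law-invariant coherent risk estimators of \citet{acjp2025}.
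\end{remark}

For the multivariate result, let $\mathbf X=(X^{(1)},\dots,X^{(K)})$ be a random vector, $K\ge2$, and let $k_1,\dots,k_K$ be positive integers with sum $n$. Define
\[
V=\sup\E X^{(J)},\qquad
\widehat V_n=\frac1n\max_{a}\sum_{i=1}^nX_i^{(a(i))}.
\]
The supremum is over all couplings of $\mathbf X$ with a label $J$ such that $\Pp(J=j)=k_j/n$. The vectors $\mathbf X_i$ are iid copies of $\mathbf X$, and the maximum is over all maps $a$ that send exactly $k_j$ indices to each $j$.

If $X^{(j)}=\langle\mathbf L,z_j\rangle$ for a loss vector $\mathbf L$ of any dimension, then $V$ is the maximal correlation risk measure with reference atoms $z_1,\dots,z_K$, and $\widehat V_n$ is its empirical version. TVaR with integer $k$ is the case $\mathbf X=(X/q,0)$, $k_1=k$. If $X^{(j)}$ is minus the cost of moving a random point to $z_j$, then $-V$ is an optimal transport cost.

\begin{theorem}\label{thm:ot}
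There is a finite constant $\Gamma=\Gamma(k_1,\dots,k_K)$, given by \eqref{eq:Gamma} and \eqref{eq:H}, such that every $\mathbf X$ with finite second moments satisfies
\[
0\le V-\E\widehat V_n\le\Gamma\,\sd(\widehat V_n).
\]
\begin{itemize}
\item[\rm(i)] If $\sum_je^{-k_j}\le1/2$, in particular if $\min_jk_j\ge\log(2K)$, then $\Gamma\le18\sqrt K$.
\item[\rm(ii)] If $K$ is fixed and $\min_jk_j\to\infty$, then $\Gamma\to\sqrt{2(K-1)}$.
\item[\rm(iii)] For each $K$ there is a bounded $\mathbf X$ for which, with $k_j=n/K\to\infty$, the ratio $(V-\E\widehat V_n)/\sd(\widehat V_n)$ has a limit of at least $\sqrt{2(K-1)/\pi}$.
\end{itemize}
\end{theorem}

\begin{remark}
The last two upper bounds have a Gaussian model. If $G$ is standard normal in $\mathbb R^d$ and $\psi$ is convex, smooth and of polynomial growth, then
\[
\E\psi(G)-\psi(0)\le\E\langle G,\nabla\psi(G)\rangle=\E\big[\psi(G)(|G|^2-d)\big]\le\sqrt{2d}\,\sd\big(\psi(G)\big).
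\]
See \citet{pv2018} for deeper variance-sensitive inequalities for convex Gaussian functionals. Our proofs construct finite-sample substitutes for $|G|^2-d$ whose laws do not depend on the loss distribution.
\end{remark}

\section{Numerical illustration}\label{sec:num}

Table~\ref{tab} takes $n=200$ and $p=97.5\%$, so that $k=5$. Its entries come from closed-form moments of order statistics and binomial variables. For the standard exponential law, for instance,
\[
B_n=\sum_{j=k+1}^n\frac1j-\log\frac nk,\qquad
\Var(\hT)=\frac1k+\sum_{j=k+1}^n\frac1{j^2},\qquad
\E\,\hs^{\,2}=\frac{2n-k-1}{k(n-1)}.
\]

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
Loss & $|B_n|/\sd(\hT)$ & $\Var(\hT)/\E\,\hs^{\,2}$ & $\E(\hT-T_p)^2/\E\,\hs^{\,2}$\\
\hline
Exponential & 0.154 & 0.950 & 0.973\\
Uniform & 0.333 & 0.782 & 0.868\\
Two-point \eqref{eq:twopoint} & 0.730 & 0.646 & 0.990\\
\hline
\end{tabular}
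\caption{Bias, variance and mean squared error for $n=200$ and $p=97.5\%$.}\label{tab}
\end{table}

By Corollary~\ref{cor:sd}, no distribution has a larger ratio of bias to standard deviation than the last row. For that loss the variance is only $65\%$ of $\E\,\hs^{\,2}$, and the squared bias fills almost all of the remainder.

\section{Conclusions}\label{sec:concl}

For iid losses, the bias of empirical TVaR can be assessed without knowing anything about the density. At the customary levels, and provided $p^n\le1/2$, it is at most one standard deviation. For $np\ge1$ and finite variance, the winsorized variance formula accounts for it on average. Mixing many levels, or passing to a reference law with many atoms, can make the bias the dominant error, at the rates in Theorems~\ref{thm:spec} and~\ref{thm:ot}.

Some points are not settled here. We have not found the best constant for exceptional pairs $(n,p)$. Theorems~\ref{thm:spec} and~\ref{thm:ot} are shown to be sharp in order only, and we do not know whether a bound of order $\sqrt K$ holds without a lower bound on the counts $k_j$. All proofs use independence, so they do not cover the overlapping scenarios examined by \citet{acjp2026}.

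\appendix
\section{Technical proofs}\label{app}

Let $N_s'$ and $N_s''$ be the analogues of $N_s$ based on the first $n-1$ and the first $n-2$ uniform variables. Write $\Delta\phi(x)=\phi(x+1)-\phi(x)$, and take $N=N_q$. Since $\phi(N_t)=\phi(N_t')+\one_{\{U_n<t\}}\Delta\phi(N_t')$, exchangeability gives
\begin{equation}\label{eq:stein}
\E\big[(N_s-ns)\phi(N_t)\big]=ns(1-t)\,\E\Delta\phi(N_t'),\qquad s\le t.
\end{equation}
For $s=t$ this is the classical binomial summation by parts \citep[see][]{dz1991}. We also put
\begin{equation}\label{eq:R}
R(s)=-\E D_s=\E(N_s-k)_+-(ns-k)_+=\E(k-N_s)_+-(k-ns)_+ .
\end{equation}

The statistics $\hT$, $\hs$ and $\widehat\rho_n$ are Lipschitz functions of the sample, and $T_p$ and $\rho$ are Lipschitz on $L^1$. By truncation, it suffices to prove the inequalities stated under (C$_2$) for bounded $X$. Then $\nu$ is finite and Fubini's theorem applies freely.

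\begin{proof}[\bf Proof of Lemma~\ref{lem:layer}]
With $S=1-F$, Fubini's theorem gives
\[
qT_p=\int_0^\infty\min\{S(x),q\}\,\rd x-\int_{-\infty}^0\big(q-\min\{S(x),q\}\big)\,\rd x.
\]
The same formula holds for $\widehat F_n$. Since $X_i>x$ if and only if $U_i<S(x)$, subtraction yields \eqref{eq:layer}; points with $S(x)\in\{0,1\}$ contribute nothing. Next, $\E|D_s|\le\E|N_s-ns|\le2ns(1-s)$, and $\int F(1-F)\,\rd x<\infty$ under (C$_1$). Finally, $\E D_s\le0$ by Jensen's inequality.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:cx}]
For an integer $j$, the conditions $j<k$ and $j<k^*$ are equivalent. Let $\psi_s(j)=\E(D_s\mid N=j)$. We claim that
\begin{itemize}
\item[(a)] $\psi_s(j)\ge0$ for $k\le j\le n$;
\item[(b)] $-\psi_s(j)/(k^*-j)$ is non-increasing on the integers $0\le j<k$.
\end{itemize}

First let $s\le q$. Given $N=j$, the count $N_s$ is $\Bin(j,s/q)$. For $j\ge k$ we have $\min(N_s,k)\ge kN_s/j$, whose conditional mean is $ns$. This proves (a). For $j<k$ we have $-\psi_s(j)=(s/q)(k-j)$, and (b) follows from $k\le k^*$.

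Now let $s>q$, so that $D_s=-(k-N_s)_+$. As $N_s\ge N$, we get $\psi_s(j)=0$ for $j\ge k$. Claim (b) is void if $k\le1$, so assume $k>1$. Put $z=(1-s)/p$. Given $N=j$, the count $n-N_s$ is $\Bin(n-j,z)$. Hence $-\psi_s(j)=h(n-j)$, where
\[
h(i)=\E\big(\Bin(i,z)-np\big)_+ .
\]
The sequence $h$ is convex, because its second difference is $z^2$ times the mean of a second difference of $(\,\cdot-np)_+$.

Let $M=[np]+1$, $\tau=M-np\in(0,1]$ and $\tau^*=\max(\tau,1/M)$. By the definition of $k^*$, we have $k^*-k=\tau^*-\tau$. With $i=n-j$, the condition $j<k$ reads $i\ge M$, and $k^*-j=i-M+\tau^*$. Direct calculation gives $h(M)=\tau z^M$ and
\[
h(M+1)-h(M)=z^M\big(z+\tau M(1-z)\big)\ge z^M\min(1,\tau M)=\frac{h(M)}{\tau^*}.
\]
Thus the polygonal line through $(M-\tau^*,0)$ and the points $(i,h(i))$, $i\ge M$, is convex. Its chord slopes $h(i)/(i-M+\tau^*)$ are non-decreasing in $i$, which is (b).

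By Lemma~\ref{lem:layer}, the function $\psi(j)=\E(\hT-T_p\mid N=j)$ inherits (a) and (b). We finish with the crossing argument of \citet{kn1963}. The function $\chi(j)=B_n(k^*-j)_+/\E Y$ is non-decreasing, and $\E\chi(N)=B_n=\E\psi(N)$. By (a) and (b), there is $j_0\in\{0,\dots,n\}$ such that $\psi(j)<\chi(j)$ exactly when $j<j_0$. If $\varphi'$ is the right derivative of $\varphi$, then for every $j$,
\[
\varphi(\psi(j))-\varphi(\chi(j))\ge\varphi'(\chi(j))\big(\psi(j)-\chi(j)\big)\ge\varphi'(\chi(j_0))\big(\psi(j)-\chi(j)\big).
\]
The last expression has mean zero at $j=N$. Together with the conditional Jensen inequality, this gives
$\E\varphi(\hT-T_p)\ge\E\varphi(\psi(N))\ge\E\varphi(\chi(N))$, which is \eqref{eq:cx}.

If $k^*=k$, the loss \eqref{eq:twopoint} has $\hT-T_p=-Y/k$, so equality holds.
\end{proof}

The next lemma collects the binomial estimates that we need. From here on,
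\[
m=[k],\quad \theta=k-m,\quad l=n-1-m,\quad \sigma^2=npq,\quad \beta=\Pp(N_q'=m),
\]
and $\gamma(q)=\E\min\{(nq-N_q')_+,1\}$.

\begin{lemma}\label{lem:bin}
{\rm(i)} $\E(k-N)_+=\sigma^2\beta$ and $\E(k-N)_+^2=\sigma^2\gamma(q)$.
{\rm(ii)} If $k>1$, then $\sigma^2\beta^2<\gamma(q)/2$.
{\rm(iii)} If $k$ is an integer, then $\sigma\beta\le\gamma(q)$.
\end{lemma}

\begin{proof}
For (i), apply \eqref{eq:stein} with $s=t=q$ to $\phi(x)=\one_{\{x\le m\}}$ and to $\phi(x)=(k-x)_+$.

For fixed $n$, the function $\gamma$ is continuous and equals $(1-\theta)\Pp(N_q'\le m-1)+\theta\,\Pp(N_q'\le m)$. Where $nq$ is not an integer, differentiation gives
\[
\gamma'(q)=\beta\Big(n-(1-\theta)\frac mq-\theta\frac lp\Big)\ge0,
\]
since $m\le nq$ and $l\le np$. Hence $\gamma$ is non-decreasing. By (i) and symmetry, $\gamma(1/2)=1/2$. The power series of the logarithm shows that $(1/x-1)\log(1-x)\ge-1+x/2$ on $(0,1)$. Therefore, for $n\ge3$,
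\begin{equation}\label{eq:gam}
\gamma\Big(\frac1n\Big)=\Big(1-\frac1n\Big)^{n-1}\ge e^{-1+1/(2n)},\qquad
\gamma\Big(\frac2n\Big)=\Big(1-\frac2n\Big)^{n-2}\Big(3-\frac4n\Big)\ge3e^{-2}.
\end{equation}
The second bound uses $\log(1-4/(3n))\ge-4/(3n-4)\ge-2/n$ for $n\ge4$; for $n=3$ the value is $5/9$.

Put $t_j=j!\,e^jj^{-j-1/2}$ and $a_j=(j+\frac12)^{j+1/2}e^{-j-1/2}/j!$. By Stirling's formula, $t_j$ decreases to $\sqrt{2\pi}$ and $t_j\le\sqrt{2\pi}\,e^{1/(12j)}$. The sequence $a_j$ also decreases, because
\[
\log(a_j/a_{j-1})=\int_{j-1/2}^{j+1/2}\log x\,\rd x-\log j<0.
\]
We have $a_0^2=1/(2e)$ and $a_1^2=27/(8e^3)$. Maximizing $x^{m+1/2}(1-x)^{l+1/2}$ over $x\in(0,1)$ gives
\[
\sigma\beta=\sqrt n\binom{n-1}{m}q^{m+1/2}p^{\,l+1/2}\le t_na_ma_l .
\]
Let $k>1$. If $q\le1/2$, then $n\ge3$ and $m,l\ge1$, so \eqref{eq:gam} yields $\sigma^2\beta^2/\gamma(q)\le2\pi e\,a_1^4<0.483$. If $q>1/2$, then $n\ge2$ and $\gamma(q)\ge1/2$, so $\sigma^2\beta^2/\gamma(q)\le4\pi e^{1/12}a_0^4<0.463$. This proves (ii).

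If $k=1$, then $\beta=\gamma(q)$ and $\sigma<1$. If $k\ge2$ is an integer, then $\beta=\Pp(N=k)$, and
\[
\sigma\beta=\frac{t_n}{t_kt_{n-k}}\le\frac1{\sqrt{2\pi}}<3e^{-2}\le\gamma(q).
\]
This proves (iii).
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:sd}]
The inequality and its sharpness follow from Theorem~\ref{thm:cx} with $\varphi(x)=(x-B_n)^2$. Write $\kappa_{n,p}^2=\lambda/(1-\lambda)$, where $\lambda=(\E Y)^2/\E Y^2$.

Suppose that $k^*=k$. If $k\le1$, then $Y=k\one_{\{N=0\}}$ and $\lambda=p^n$. If $k>1$, then $p^n<1/e$, and $\lambda=\sigma^2\beta^2/\gamma(q)<1/2$ by Lemma~\ref{lem:bin}. This proves (i).

By the Cauchy--Schwarz inequality, $\lambda\le\Pp(Y>0)=\Pp(N<k)$. \citet{gm2014} proved that $\Pp(N\ge nq)>1/4$ whenever $nq>1$. Hence $\lambda<3/4$ for exceptional pairs, which is (ii).

Finally, $|k^*-k|\le1$, and $(k-N)/\sigma$ is asymptotically standard normal with bounded fourth moment as $\sigma\to\infty$. Thus $\E Y/\sigma\to(2\pi)^{-1/2}$ and $\E Y^2/\sigma^2\to1/2$. So $\lambda\to1/\pi$, which is (iii).
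\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:se}]
Let $r=n-[np]=\lceil k\rceil\le n-1$. We have $x\ge X_{[np]:n}$ exactly when at most $r$ observations exceed $x$. Therefore
\begin{equation}\label{eq:W}
\widehat W_i-X_{[np]:n}=\int\one_{\{U_i<s\}}\one_{\{N_s\le r\}}\,\nu(\rd s).
\end{equation}

(i) For $s\le t$, we have $\sum_i(\one_{\{U_i<s\}}-N_s/n)(\one_{\{U_i<t\}}-N_t/n)=N_s(n-N_t)/n$. By \eqref{eq:se} and \eqref{eq:W}, $k^2\E\,\hs^{\,2}$ is the integral, with respect to $\nu\otimes\nu$, of the symmetric kernel given for $s\le t$ by
\[
\Lambda(s,t)=\frac{\E\big[N_s(n-N_t)\one_{\{N_t\le r\}}\big]}{n-1}=ns(1-t)\,\Pp(N_t''\le r-1).
\]
By Lemma~\ref{lem:layer}, $k^2\E(\hT-T_p)^2$ is the integral of $\E(D_sD_t)$. It therefore suffices to show that $\E(D_sD_t)\le\Lambda(s,t)$ for $s\le t$.

Note that $N_s-ns-D_s=(N_s-k)_+-(ns-k)_+$. On the event $\{N_s>k\}$ we also have $N_t>k$, and hence $D_t=(k-nt)_+$. Consequently,
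\[
\E\big[(N_s-ns-D_s)D_t\big]=(k-nt)_+\,\E(N_s-k)_++(ns-k)_+\,R(t)\ge0 .
\]
Applying \eqref{eq:stein} to $\phi(x)=\min(x,k)$, we obtain
\begin{align*}
\E(D_sD_t)\le\E\big[(N_s-ns)D_t\big]&=ns(1-t)\,\E\min\{(k-N_t')_+,1\}\\
&\le ns(1-t)\,\Pp(N_t'\le r-1)\le\Lambda(s,t).
\end{align*}
This proves \eqref{eq:mse}. For sharpness, let $k\ge1$ and let $X$ be Bernoulli with mean $s$, so that $\nu$ is the unit mass at $s$. As $s\to0$, both $\E D_s^2$ and $\Lambda(s,s)$ equal $ns+O(s^2)$.

(ii) Now $r=k$. Put $\widehat e=\hT-X_{n-k:n}$. The $k$ largest of the $\widehat W_i$ have average $\hT$, and the others equal $X_{n-k:n}$. The total sum of squares is at least the sum of squares between these two groups, which is $\sigma^2\widehat e^{\,2}$. Hence $k\hs\ge\sigma\widehat e$. Summing \eqref{eq:W} over $i$ gives
\[
k\,\E\widehat e=\int A(s)\,\nu(\rd s),\qquad A(s)=\E\big[N_s\one_{\{N_s\le k\}}\big]=ns\,\Pp(N_s'\le k-1).
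\]

We show that $R/A$ is largest at $s=q$. On $(0,q]$, the function $R(s)=\E(N_s-k)_+$ is convex and vanishes at $0$, so $R(s)/s$ is non-decreasing, while $A(s)/s$ is non-increasing. On $[q,1)$,
\[
\frac{R(s)}{A(s)}=\frac{k}{\E(N_s\mid N_s\le k)}-1,
\]
which is non-increasing because the binomial family has monotone likelihood ratios. By Lemma~\ref{lem:bin}(i), $R(q)/A(q)=\sigma^2\beta/(k\gamma(q))$. Thus
\[
k|B_n|=\int R\,\rd\nu\le\frac{\sigma^2\beta}{\gamma(q)}\,\E\widehat e\le\frac{\sigma\beta}{\gamma(q)}\,k\,\E\hs ,
\]
and Lemma~\ref{lem:bin}(iii) completes the proof.
\end{proof}

For Theorem~\ref{thm:spec} we need a pointwise bound on $R$. Let $\ell(s)=\log(s/(1-s))$ and
\[
\Psi(s)=(n-1)s(1-s)\,\E\big(1-|N_s''+1-k|\big)_+ .
\]

\begin{lemma}\label{lem:kernel}
If $1\le k\le n-1$, then $R(s)\le C\,\Psi(s)\,e^{-|\ell(s)-\ell(q)|}$ for all $s\in(0,1)$, with $C=1$ if $k$ is an integer and $C=3$ otherwise.
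\end{lemma}

\begin{proof}
Both sides are unchanged when $(s,k)$ is replaced by $(1-s,n-k)$; see \eqref{eq:R}. So assume $s\le q$, and put $x=s/(1-s)$ and $x_0=k/(n-k)$. After division by $(1-s)^nx^{m+1}$, the claim becomes
\[
\sum_{j=m+1}^n(j-k)\binom njx^{j-m-1}\le C\,\frac{n-1}{x_0}\bigg[(1-\theta)\binom{n-2}{m-1}+\theta\binom{n-2}{m}x\bigg],\qquad 0<x\le x_0.
\]
The left side is convex in $x$ and the right side is affine, so it suffices to check $x=0$ and $x=x_0$. At these points the smallest admissible values of $C$ are, respectively,
\[
\frac{nk}{m(m+1)(n-k)}\qquad\text{and}\qquad
\frac{R(q)}{\Psi(q)}=\bigg[(1-\theta)\frac mk+\theta\frac{l}{n-k}\bigg]^{-1},
\]
where we used $R(q)=\sigma^2\beta$ and $\Psi(q)=\beta\{(1-\theta)mp+\theta lq\}$. If $k$ is an integer, the first equals $n/((k+1)(n-k))\le1$ and the second equals $1$. Otherwise $m,l\ge1$. Then the first is at most $(m+l+1)/(ml)\le3$, and the second is at most $2$.
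\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:spec}]
(i) The sign of the bias follows from Lemma~\ref{lem:layer}. For $u\in(0,1)$ define
\[
Z_{u,i}=\frac{\one_{\{U_i<u\}}-u}{\sqrt{u(1-u)}},\qquad H_u=-\frac1n\sum_{i\ne j}Z_{u,i}Z_{u,j}.
\]
Since $\E(Z_{u,i}Z_{v,i})=e^{-|\ell(u)-\ell(v)|/2}$, we have
\[
\E H_u=0,\qquad \E(H_uH_v)=\frac{2(n-1)}n\,e^{-|\ell(u)-\ell(v)|}.
\]
With $I=\one_{\{U_{n-1}<s\}}$ and $I'=\one_{\{U_n<s\}}$, any function $\phi$ satisfies
\[
\phi(N_s)=\phi(N_s'')+(I+I')\Delta\phi(N_s'')+II'\Delta^2\phi(N_s'').
\]
Only the last term is correlated with $Z_{u,n-1}Z_{u,n}$. For $\phi(x)=\min(x,k)$ we have $\Delta^2\phi(x)=-(1-|x+1-k|)_+$, and so
\[
\E(H_uD_s)=\Psi(s)\,e^{-|\ell(u)-\ell(s)|}.
\]

The interval $\mathcal I=[\ell(1-p_2),\ell(1-p_1)]$ has length $L$. Let $\eta$ be one half of the sum of Lebesgue measure on $\mathcal I$ and a unit mass at each endpoint. Its total mass is $1+L/2$, and direct integration gives
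\[
\int e^{-|y-z|}\,\eta(\rd y)=e^{-{\rm dist}(z,\mathcal I)},\qquad z\in\mathbb R.
\]
Hence $H=\int H_{\ell^{-1}(y)}\,\eta(\rd y)$ satisfies $\E H=0$ and $\E H^2\le2+L$. For every $p\in[p_1,p_2]$ we have $\ell(q)\in\mathcal I$, so Lemma~\ref{lem:kernel} yields
\[
\E(HD_s)=\Psi(s)\,e^{-{\rm dist}(\ell(s),\mathcal I)}\ge R(s)/C .
\]
Integrating against $\nu$ gives $T_p-\E\hT\le C\,\E(H\hT)$. This also holds for $p=0$, where both sides vanish. The variable $H$ does not depend on $p$. We may therefore integrate against $\mu$, with $C=3$ in general and $C=1$ if $\mu$ is carried by multiples of $1/n$. The Cauchy--Schwarz inequality then gives (i).

(ii) Let $d=1+[\log_2\{(1-p_1)/(1-p_2)\}]$. For $0\le j<d$, put $s_j=2^j(1-p_2)$ and $b_j=ns_j\in[1,n/2]$. Since $p_1\ge1/2$, we have $L\le(d+1)\log2$, so $2+L\le4d$. Take $X=\sum_j\one_{\{U<s_j\}}$ with $U$ uniform, so that $\nu$ has a unit mass at each $s_j$. Let $\mu$ give the level $1-s_j$ a weight proportional to $\sqrt{b_j}$. By Lemma~\ref{lem:layer}, $\widehat\rho_n-\rho$ is a positive multiple of the non-constant variable
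\[
Z=\sum_j\big(g(N_{s_j})-g(b_j)\big),\qquad g(x)=\sum_ib_i^{-1/2}\min(x,b_i).
\]

Each of the $d^2$ terms of $Z$ has a non-positive mean. The variable $\zeta=N_{s_j}-b_j$ has variance $v\ge b_j/2\ge1/2$, and $\E\zeta^4\le3v^2+v\le5v^2$. By H\"older's inequality, $\E|\zeta|\ge\sqrt{v/5}$. The term with $i=j$ has mean $-\E|\zeta|/(2\sqrt{b_j})\le-1/\sqrt{40}$. Thus $-\E Z\ge d/\sqrt{40}$.

For integers $x\ge0$, we have $0\le\Delta g(x)\le\sum_{b_i>x}b_i^{-1/2}\le5(x+1)^{-1/2}$. Also, $\E(N_{s_j}'+1)^{-1}\le1/b_j$. The Efron--Stein inequality bounds $\Var Z$ by $n\E(Z-Z')^2$ for any function $Z'$ of $U_1,\dots,U_{n-1}$. Together with the Cauchy--Schwarz inequality, it gives
\[
\Var Z\le n\,\E\Big(\sum_j\one_{\{U_n<s_j\}}\Delta g(N_{s_j}')\Big)^2\le25\sum_{i,j}\frac{\min(b_i,b_j)}{\sqrt{b_ib_j}}=25\sum_{i,j}2^{-|i-j|/2}\le150\,d.
\]
Hence $(\E Z)^2/\Var Z\ge d/6000\ge(2+L)/24000$, which proves (ii).

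For the final assertion, note that $L\le2\log(n-1)$ always, and that $L=\log(n-1)$ when $p_1=1/2$ and $p_2=1-1/n$.
\end{proof}

The proof of Theorem~\ref{thm:ot} rests on the fact that one set of dual prices solves all leave-one-out problems in a sample of size $n+1$. This is a relative of the link between prices and marginal contributions in \citet{l1983}.

\begin{lemma}\label{lem:dual}
Let $\mathbf x_1,\dots,\mathbf x_{n+1}\in\mathbb R^K$, and let $v_{-i}$ be the value of $\widehat V_n$ computed without $\mathbf x_i$. There are numbers $u_1,\dots,u_{n+1}$ and $g_1,\dots,g_K$ such that $x_i^{(j)}\le u_i+g_j$ for all $i,j$, and
\[
nv_{-i}=\sum_jk_jg_j+\sum_{i'\ne i}u_{i'}\qquad\text{for every }i.
\]
\end{lemma}

\begin{proof}
Maximize $\sum_{i,j}\pi_{ij}x_i^{(j)}$ over non-negative matrices with row sums $n/(n+1)$ and column sums $k_j$. Linear programming duality provides an optimal $\pi$ and numbers $u_i,g_j$ with $x_i^{(j)}\le u_i+g_j$, with equality wherever $\pi_{ij}>0$. These inequalities show that $nv_{-i}$ is at most the stated value.

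Split the $j$th column of $\pi$ into $k_j$ equal columns, and append a column whose entries all equal $1/(n+1)$. The resulting matrix is doubly stochastic. By Birkhoff's theorem it is a convex combination, with positive weights, of permutation matrices. For each $i$, one of these sends row $i$ to the appended column. It assigns exactly $k_j$ of the other rows to class $j$, using only pairs at which $\pi$ is positive. This assignment attains the stated value.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:ot}]
Let $a$ be an optimal assignment, and let $I$ be uniform on $\{1,\dots,n\}$ and independent of the sample. Then $(\mathbf X_I,a(I))$ is an admissible coupling, so $\E\widehat V_n\le V$.

For the upper bound, fix an admissible coupling and take $n+1$ iid copies $(\mathbf X_i,J_i)$ of it. Let $M_j$ be the number of labels equal to $j$, and let $\mathcal A=\{\min_jM_j\ge1\}$. This event has positive probability. On $\mathcal A$, define the post-stratification weights $w_i=k_{J_i}/M_{J_i}$. The weights in class $j$ add up to $k_j$, and hence $\sum_i(1-w_i)=1$. By Lemma~\ref{lem:dual}, applied to the sample,
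\[
\frac1n\sum_{i=1}^{n+1}w_iX_i^{(J_i)}\le\frac1n\Big(\sum_jk_jg_j+\sum_iw_iu_i\Big)=\sum_{i=1}^{n+1}(1-w_i)\,v_{-i}\qquad\text{on }\mathcal A.
\]
On $\mathcal A$, the conditional mean of the left side given the labels is exactly $\E X^{(J)}$. Take expectations over $\mathcal A$. By exchangeability, and since $J_{n+1}$ is independent of the first $n$ pairs,
\[
\Pp(\mathcal A)\,\E X^{(J)}\le\E\big(H\widehat V_n\big),\qquad H=(n+1)\,\E\big[\one_{\mathcal A}(1-w_{n+1})\mid J_1,\dots,J_n\big].
\]
In the same way, $\E H=\Pp(\mathcal A)$. Hence $\E X^{(J)}-\E\widehat V_n\le{\rm Cov}(H,\widehat V_n)/\Pp(\mathcal A)$. The law of $H$ depends only on $k_1,\dots,k_K$. The Cauchy--Schwarz inequality and a supremum over couplings now give the asserted bound with
\begin{equation}\label{eq:Gamma}
\Gamma=\sd(H)/\E H .
\end{equation}
Explicitly, if $(C_1,\dots,C_K)$ are the multinomial counts of $J_1,\dots,J_n$, then
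\begin{equation}\label{eq:H}
H=\frac{n+1}n\sum_{j=1}^Kk_j\Big(1-\frac{k_j}{C_j+1}\Big)\one_{\{C_i\ge1\text{ for all }i\ne j\}}.
\end{equation}

(i) Put $Q=\sum_jQ_j$, where $Q_j=(C_j+1-k_j)^2/(C_j+1)$. The sum in \eqref{eq:H} equals $K-Q$ if no count vanishes, $k_j(1-k_j)$ if only $C_j$ vanishes, and zero otherwise. Since $\Pp(C_j=0)\le e^{-k_j}$ and $n\ge2$,
\begin{equation}\label{eq:H2}
\E H^2\le\frac94\Big(\Var Q+(K-\E Q)^2+\sum_jk_j^4e^{-k_j}\Big).
\end{equation}
The last sum is at most $5K$. From $\E(C_j+1)^{-1}=n\{1-(1-k_j/n)^{n+1}\}/((n+1)k_j)$ we get
\[
0\le K-\E Q\le1+\sum_jk_je^{-k_j}\le1+\Big(\frac12\sum_jk_j^2e^{-k_j}\Big)^{1/2}\le\sqrt{2K},
\]
where we used the Cauchy--Schwarz inequality, $x^2e^{-x}\le0.55$ and $K\ge2$.

Split each $Q_j$ according to the sign of $C_j+1-k_j$, into a non-decreasing and a non-increasing function of $C_j$. Multinomial counts are negatively associated \citep{jp1983}, so functions of distinct counts that are monotone in the same direction have non-positive covariance. It follows that $\Var Q\le2\sum_j\E Q_j^2$. Now $Q_j^2$ is a convex function of $C_j$, and a binomial variable is dominated in convex order by the Poisson variable $\Pi$ with the same mean. Therefore
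\[
\E Q_j^2\le2\,\E\frac{(\Pi+1-k_j)^4}{(\Pi+1)(\Pi+2)}\le\frac{2\,\E(\Pi-1-k_j)^4}{k_j^2}=\frac{2(3k_j^2+3k_j+1)}{k_j^2}\le14 .
\]
Thus \eqref{eq:H2} gives $\E H^2\le\frac94\cdot35K$. Also, $\E H=\Pp(\mathcal A)\ge1-\sum_je^{-k_j}\ge1/2$. Hence $\Gamma^2\le315K<18^2K$.

(ii) As $\min_jk_j\to\infty$, the multivariate central limit theorem shows that $Q$ converges in law to $\chi^2_{K-1}$. The Poisson comparison above also gives $\E Q_j^4\le24k_j^{-4}\E(\Pi-3-k_j)^8=O(1)$, so $Q^2$ is uniformly integrable. Since $\sum_jk_j^4e^{-k_j}\to0$, the events on which a count vanishes are negligible. Hence $\E H\to1$ and $\Var H\to2(K-1)$.

(iii) Let $\mathbf X$ be uniform on the $K$ coordinate unit vectors, and let $C_j$ count the observations equal to the $j$th of them. Then $V=1$ and $V-\widehat V_n=\sum_j|C_j-n/K|/(2n)$. Let $G$ be standard normal in $\mathbb R^K$, and let $P$ be the orthogonal projection onto the vectors with zero sum. By the central limit theorem, with convergence of second moments, the ratio tends to $\E\|PG\|_1/\sd(\|PG\|_1)$. The numerator equals $\sqrt{2K(K-1)/\pi}$. The map $x\mapsto\|Px\|_1$ is $\sqrt K$-Lipschitz, so the Gaussian Poincar\'e inequality bounds the denominator by $\sqrt K$.
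\end{proof}

\end{document}
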